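# Calibrating non-additive distances in phylogenetic reconstruction: edge lengths and clock-like clades in place of the diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** A distance formula that does not match the true homogeneous substitution model measures an unknown nonlinear function $\Delta$ of evolutionary time. Doerr, Gronau, Moran and Yavneh proved that the tree can still be recovered when its shortest edge exceeds a curvature constant times the squared range of the inter-leaf distances. This requirement grows with the tree.

**Results:** We replace that range by a bound $g$ on the longest edge plus the height of the tallest clock-like clade. This height is zero if no cherry has two equal pendant edges. Let $f$ be a lower bound on the internal edge lengths, and let $\Delta$ be smooth and increasing. We give a polynomial-time algorithm that receives $f$ and $g$, but not $\Delta$, and recovers every binary tree with $f\ge100Kg^2$. Here $K$ is at most the maximum of $|\Delta''/\Delta'|$ plus the total variation of $\Delta''/\Delta'$. The condition is optimal up to the constant, and the algorithm tolerates an explicit amount of noise. For uncorrected distances under a reversible model with unknown rate variation of finite variance, $K$ is bounded independently of the tree.

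**Conclusions:** When the curvature has bounded variation and clock-like clades have bounded height, the modeling error that can be tolerated does not decrease as taxa are added.

**Keywords:** Phylogenetic reconstruction, Model misspecification, Substitution rate functions, Deviation from additivity

## Introduction

Distance-based methods estimate a dissimilarity for each pair of taxa and then fit a tree to the estimates. Under a homogeneous substitution model, the limiting dissimilarity of two taxa is a function $\Delta(t)$ of the evolutionary time $t$ between them, called a *substitution rate (SR) function*. A misspecified formula typically gives a nonlinear $\Delta$, and standard algorithms may then converge to a wrong tree [1].

Doerr et al. [2] quantified the nonlinearity that can be tolerated. Suppose that all inter-leaf times lie in $[t_0,t_1]$. Their Lemma 2.7, which builds on Atteson's theorem [3], guarantees recovery when the *deviation from additivity* of $\Delta$ on this interval is less than half the shortest edge length $t_{\min}$. (Only internal edges matter in its proof.) Their Lemma 2.8 bounds the deviation. Together they give the sufficient condition

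$$t_{\min}>\frac{F}{8A}(t_1-t_0)^2,\tag{1}$$

where $F$ is the maximum of $|\Delta''|$ on the interval and $A$ is the slope of the chord. Methods that use only short distances [4,5] allow the diameter $t_1$ to be replaced by a multiple of the depth. On a balanced tree with $n$ leaves, the squared range is then still of order $\log^2n$ times the squared edge length.

Several studies address unknown distance corrections in other ways. Guindon and Gascuel [6] and Damti et al. [7] adapt the correction to the data within a parametric family. Steel [8] showed that different trees can have identical pairwise distributions when a gamma shape parameter is unknown. Wu and Susko [9] restored identifiability for gamma models whose rate matrix has distinct non-zero eigenvalues, using full pairwise distributions. Kearney et al. [10] recover trees with equal edge lengths from the order of the distances. Mossel and Roch [11] recover sufficiently large trees under an unknown rate distribution, with no condition like (1). Their method clusters the sites of the alignment, so it cannot be run on a distance matrix.

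In this paper we show that the matrix alone suffices when $t_{\min}\ge f\ge100Kg^2$. Here $g$ bounds the longest edge plus the height of the tallest clock-like clade, and $K$ measures the curvature of $\Delta$. If no cherry has equal pendant edges and the curvature has bounded variation, the condition involves neither the diameter, nor the depth, nor $n$. We know of no earlier size-independent guarantee that is quadratic in the edge lengths and uses only distances under an unknown $\Delta$. We also prove that the condition is optimal up to its constant, and that neither the clock-like clades nor the variation of the curvature can be ignored.

The method uses two nearby leaves at unequal distances from the rest of the tree as a ruler. Seen from other leaves, they display one fixed time difference at many positions on the unknown scale. Calibrating a scale by repeating a fixed interval is the classical "standard sequence" idea of measurement theory [12]. Here the positions are irregular and cannot be chosen, and the ruler must be found without knowing the tree. Our guarantee concerns this new algorithm rather than neighbor joining. Because of the constant 100, condition (1) remains better on trees of small diameter.

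Section "Background" gives the definitions and a lemma on short quartets. Section "Calibration of an unknown SR function" proves the main theorem. Section "Calibration under reversible models" applies it to sequence data and to the Jukes–Cantor formula. The Appendix establishes tightness.

## Background

### Trees and clock-like clades

Throughout, $T$ is an unrooted binary tree with $n\ge4$ leaves and positive edge lengths. We write $t(\cdot,\cdot)$ for its path metric, $t_1$ for its diameter, $t_{\min}$ for its shortest internal edge length, and $t_{\max}$ for its longest edge length.

Deleting an edge leaves two *clades*, each rooted at its endpoint of that edge. The *height* of a clade is the largest distance from its root to one of its leaves, and its *depth* is the smallest. Let $H$ be the largest depth of a clade. Every clade has a leaf within $\log_2n$ edges of its root, so $H\le t_{\max}\log_2n$.

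**Definition 1** (Clock height). *A clade is $\eta$-clock-like if its height exceeds its depth by at most $\eta$. The clock height $h_\eta$ is the largest height of such a clade.*

Every clade with two or more leaves contains a cherry. Hence $h_\eta=0$ exactly when the two pendant edges of every cherry differ by more than $\eta$. In particular, $h_0=0$ for almost all edge lengths.

### Curvature of SR functions

We call $\Delta:[0,\infty)\to\mathbb R$ *admissible* if it is twice continuously differentiable, $\Delta'>0$, $\Delta(0)=0$ and $\Delta'(0)=1$. The last condition fixes the unit of time. The *curvature* of $\Delta$ is $\kappa(t)=-\Delta''(t)/\Delta'(t)$. The *oscillation* of a function on a set is its maximum minus its minimum there.

**Definition 2** (Curvature index). *Given $T$ and $g>0$, let $L=\min\{t_1,(8\log_2n+12)g\}$. Let $\kappa_*$ be the maximum of $|\kappa|$ on $[0,L]$. Let $\Omega$ be the sum of the oscillations of $\kappa$ on the non-empty cells $[ig,(i+1)g]\cap[0,L]$, $i=0,1,\dots$ The curvature index is $K=\kappa_*+\Omega$.*

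Clearly $\Omega$ is at most the total variation of $\kappa$. For every admissible $\Delta$ we also have $K=O(\kappa_*\log n)$.

### Short quartets

The four-point method resolves four leaves as $ab|cd$ if the sum of the dissimilarities of $ab$ and $cd$ is the smallest of the three such sums. For the true times, the correct sum is smaller than the others by at least $2t_{\min}$. The method is therefore correct whenever an increasing affine function of the dissimilarities is within less than $t_{\min}/2$ of all six times.

Each internal edge is surrounded by four clades. Its *short quartet* consists of the leaf nearest to the root in each of them, with ties broken by a fixed order of the leaves. All times within a short quartet are at most $2H+3t_{\max}$. The following inference rules hold in every binary tree:

- **(R1)** $ab|cd$ and $ac|de$ imply $ab|ce$, $ab|de$ and $bc|de$.
- **(R2)** $ab|cd$ and $ab|ce$ imply $ab|de$.

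The next lemma is the dyadic closure theorem of Erdős et al. [4]. We include a proof because we measure nearness by length rather than by the number of edges.

**Lemma 3.** *If a set of quartet splits of $T$ contains those of all short quartets, then its closure under (R1) and (R2) consists of all quartet splits of $T$.*

*Proof.* We use induction on $n$, the case $n=4$ being trivial. Take a cherry $a,b$ in which $a$ is nearer to the common neighbor, or wins the tie. Then $b$ is never selected from a clade that also contains $a$. So every short quartet of the tree $T-b$, obtained by deleting $b$ and suppressing its neighbor, is a short quartet of $T$. By induction the closure contains all splits that avoid $b$.

Let $ab|cd$ be the short quartet of the internal edge next to the cherry. Every other leaf $x$ satisfies $ac|dx$ or $ad|cx$, and in both cases (R1) gives $ab|cx$. Then (R2) gives $ab|xy$ for all $x,y$. Finally, if $T$ has the split $bx|yz$ with $a\notin\{x,y,z\}$, it also has $ax|yz$. Applying (R1) to $ab|xy$ and $ax|yz$ gives $bx|yz$. ∎

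The closure, and then the topology, can be computed in polynomial time [4].

## Calibration of an unknown SR function

Put $N=2\log_2n+1$. Running times count arithmetic operations and logarithms.

**Theorem 4.** *Let $\Delta$ be admissible, and let $f,g>0$ and $0\le\eta\le g$ satisfy*

$$f\le t_{\min},\qquad g\ge t_{\max}+h_\eta,\qquad f\ge100Kg^2.$$

*Suppose that the observed dissimilarities $d$ satisfy, for all pairs of leaves,*

$$|d(i,j)-\Delta(t(i,j))|\le\xi,\qquad\text{where}\quad \xi\le\frac{\eta f\,n^{-3\kappa_*g}}{3000\,gN}.$$

*Then the algorithm below, given only $d,f,g,\xi$, returns the topology of $T$ in polynomial time. For exact dissimilarities one may take $\eta=\xi=0$.*

Dividing all times and dissimilarities by $g$, and replacing $\Delta(t)$ by $\Delta(gt)/g$, we assume throughout this section that $g=1$. Put

$$\varepsilon=\frac f{1000N},\qquad \nu=\frac\xi\varepsilon,\qquad \rho=6\kappa_*+3\varepsilon.$$

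The algorithm can compute $\varepsilon$ and $\nu$. The hypotheses give $L=\min\{t_1,4N+8\}$ and

$$f\le1,\quad \kappa_*\le K\le\frac f{100},\quad \varepsilon\le\frac f{5000},\quad \rho\le0.061f,\quad \nu\le\frac{\eta\,n^{-3\kappa_*}}3\le\frac13.$$

We write $e^{\pm x}$ for a factor in $[e^{-x},e^x]$, and $\pm x$ for a term in $[-x,x]$. We use $|e^x-1|\le1.04|x|$ for $|x|\le0.07$. When a pair of leaves is understood, $d$ and $t$ denote its dissimilarity and its time.

### Measuring with a ruler

On $[0,6]\cap[0,L]$ we have $\Delta'=e^{\pm6\kappa_*}$, which exceeds $0.94$. A pair with $t\ge6$ therefore has $d\ge5.64-\xi>5.5$. It follows that

$$d\le5.5\quad\Longrightarrow\quad t<6\ \text{ and }\ |d-t|\le38\kappa_*+\xi.\tag{2}$$

Larger distances need calibration. Let $a,b,x$ be leaves for which $V=d(a,x)-d(b,x)$ is positive and at least $\nu$. Put $s=t(b,x)$ and $\delta=t(a,x)-s$. Since $2\xi\le2\varepsilon V$, we have $\Delta(s+\delta)-\Delta(s)=(1\pm2\varepsilon)V$. In particular $\delta>0$.

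Set $A=V/\delta$. By the mean value theorem, $\Delta'=Ae^{\pm3\varepsilon}$ at some point of $[s,s+\delta]$. Let $J\subset[0,L]$ be any interval of length at most 6 that contains $[s,s+\delta]$. Since $|(\ln\Delta')'|\le\kappa_*$,

$$\Delta'/A=e^{\pm\rho}\in[0.94,1.07]\quad\text{on }J.\tag{3}$$

Consequently, every pair with $t\in J$ satisfies

$$\frac{d-d(b,x)}A=(t-s)e^{\pm\rho}\pm2\varepsilon\delta.\tag{4}$$

Adding up many estimates of the form (4) would accumulate an error proportional to the total length. We avoid this with a formula that is exact for constant curvature. For $p,q>0$, let

$$\Lambda(p,q)=\int_0^1p^{1-x}q^x\,dx$$

be the logarithmic mean, which equals $(p-q)/(\ln p-\ln q)$ when $p\ne q$. It is increasing in each argument and homogeneous of degree one.

**Lemma 5.** *Let $\gamma,\delta>0$, and let $\omega$ be the oscillation of $\kappa$ on $I=[s,s+\gamma+\delta]$. Let $y,z,y',z'$ be the values of $\Delta$ at $s$, $s+\delta$, $s+\gamma$ and $s+\gamma+\delta$. Then*

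$$\frac{\Lambda(y'-y,\;z'-z)}{\Lambda(z-y,\;z'-y')}=\frac\gamma\delta\,e^{\pm\omega(\gamma+\delta)/2}.$$

*Proof.* Suppose first that $\Delta'(s+x)=Ce^{-\lambda x}$ on $I$, and put $E(x)=\int_0^xe^{-\lambda u}du$. Then $y'-y=CE(\gamma)$ and $z'-z=e^{-\lambda\delta}CE(\gamma)$. The numerator is thus $CE(\gamma)E(\delta)/\delta$. By symmetry the denominator is $CE(\gamma)E(\delta)/\gamma$, so the ratio is $\gamma/\delta$.

In general, let $\lambda$ be the midpoint of the range of $\kappa$ on $I$. The derivative of $\ln\Delta'(t)+\lambda t$ is at most $\omega/2$ in absolute value. So on $I$, this function is within $\omega(\gamma+\delta)/4$ of its value at the center. Each of the four differences is therefore within a factor $e^{\pm\omega(\gamma+\delta)/4}$ of its value for one common exponential. Monotonicity and homogeneity of $\Lambda$ complete the proof. ∎

### Ladders and the algorithm

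**Definition 6** (Ladder). *Let $a\ne b$ be leaves, and let $x_1,\dots,x_m$, with $1\le m\le N$, be leaves outside $\{a,b\}$. Put $y_j=d(b,x_j)$, $z_j=d(a,x_j)$ and $V_j=z_j-y_j$. These leaves form a ladder if:*

- **(L1)** *$y_1\le4.3$, $V_1\le1.1$, and every $V_j$ is positive and at least $\nu$;*
- **(L2)** *$|V_{j+1}/V_j-1|\le f/5$ for $j<m$;*
- **(L3)** *$0.8\le V_1(y_{j+1}-y_j)/V_j\le3.5$ for $j<m$.*

*The reach of the ladder is $y_m+5V_m/V_1$. We also admit an empty ladder, of reach $5.5$. A ladder covers a pair if $d$ is at most its reach.*

These conditions give

$$y_{j+1}-y_j\ge0.72V_j,\qquad z_{j+1}-z_j\ge0.52V_j.\tag{5}$$

We may therefore define

$$\Gamma_j=\frac{\Lambda(y_{j+1}-y_j,\;z_{j+1}-z_j)}{\Lambda(V_j,V_{j+1})}.$$

For a covered pair, let $j$ be the largest index with $y_j\le d$, or $j=1$ if there is none. The *calibrated distance* of the pair is

$$X=\sum_{i<j}\Gamma_i+\frac{d-y_j}{V_j}.$$

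For the empty ladder we set $X=d$. The algorithm has three steps.

1. Find a ladder of largest reach.
2. Apply the four-point method to $X$ on every quartet whose six pairs are covered.
3. Close the resulting splits under (R1) and (R2), and return the tree they define.

Once $a,b,x_1$ are fixed, (L1)–(L3) define a directed graph on the leaves whose paths from $x_1$ with at most $N$ vertices are the ladders. Step 1 thus takes $O(n^3)$ breadth-first searches, and the whole algorithm is polynomial.

### Deviation from additivity of the calibrated distances

The next lemma takes the place of Lemma 2.8 in [2]. It holds for every ladder, so the algorithm need not know where in the tree its ladder lies.

**Lemma 7.** *For every ladder there are $\alpha>0$ and $\beta$ such that all covered pairs satisfy*

$$|\alpha X+\beta-t|\le38K+f/25<f/2.$$

*Proof.* For the empty ladder this follows from (2). Otherwise put $s_j=t(b,x_j)$, $\delta_j=t(a,x_j)-s_j>0$, $A_j=V_j/\delta_j$ and $\delta=\delta_1$. Since $z_1\le5.4$, (2) gives $s_1+\delta<6$. Evaluating (3) at $0$ gives $A_1\ge0.94$, and so $\delta=V_1/A_1<1.2$.

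*Step 1: locating nearby pairs.* Suppose that $\delta_j=\delta$ and $s_j\le4j+2$, as holds for $j=1$. Then (3) applies, with $A=A_j$, on $J_j=[s_j-0.1,\,s_j+5.9]\cap[0,L]$. We claim that for $c\in\{3.5,5\}$, every pair satisfies

$$0\le d-y_j\le cV_j/V_1\quad\Longrightarrow\quad s_j-0.1\le t\le s_j+1.14c.\tag{6}$$

We have $V_j/V_1=A_j/A_1\le A_j/0.94$ and $2\xi\le2\varepsilon\delta A_j\le0.001A_j$. The hypothesis of (6) therefore gives

$$-0.001A_j\le\Delta(t)-\Delta(s_j)\le(c/0.94+0.001)A_j.$$

If $t>s_j+1.14c$, then $[s_j,s_j+1.14c]\subset J_j$. By (3) and monotonicity, the middle term is then at least $0.94\cdot1.14\,cA_j$, which is too large. If $t<s_j-0.1$, the middle term is at most $-0.094A_j$, which is too small. This proves (6), and shows that $t\in J_j$.

*Step 2: the ruler has constant length.* Keep the assumptions of Step 1, and let $j<m$. By (5), and by (6) with $c=3.5$, the gap $\gamma_j=s_{j+1}-s_j$ lies in $(0,4]$. Moreover,

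$$0<z_{j+1}-y_j\le3.5V_j/V_1+1.2V_j\le5V_j/V_1.$$

By (6), the interval $[s_{j+1},s_{j+1}+\delta_{j+1}]$ lies in $J_j$. Applying (3) for both $j$ and $j+1$ gives $A_j/A_{j+1}=e^{\pm2\rho}=1\pm0.13f$. Together with (L2), this yields

$$\frac{\delta_{j+1}}\delta=\frac{V_{j+1}}{V_j}\cdot\frac{A_j}{A_{j+1}}=1\pm0.36f.$$

Hence $|\delta_{j+1}-\delta|<2f$.

The value of $t(a,x)-t(b,x)$ depends only on the vertex at which $x$ joins the path from $a$ to $b$. Distinct such vertices are separated by internal edges, so they give values at least $2f$ apart. Therefore $\delta_{j+1}=\delta$. By induction, the assumptions of Step 1 hold for all $j$.

*Step 3: the error in the gaps.* By (L1) and (5), the four differences in $\Gamma_i$ are at least $\nu/2$. Removing the noise changes each by a factor $1\pm4\varepsilon$, and so changes $\Gamma_i$ by a factor $e^{\pm9\varepsilon}$. Let $\omega_i\le2\kappa_*$ be the oscillation of $\kappa$ on $I_i=[s_i,s_{i+1}+\delta]$, an interval of length at most $5.2$. Lemma 5 gives $\delta\Gamma_i=\gamma_ie^{\pm(2.6\omega_i+9\varepsilon)}$. Hence

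$$|\delta\Gamma_i-\gamma_i|\le2.71\gamma_i\omega_i+38\varepsilon.$$

Now $\omega_i$ is at most the sum of the oscillations on the cells that meet $I_i$. If $I_i$ meets the cell $[l,l+1]$, then $[s_i,s_{i+1}]\subset[l-5.2,\,l+5]$. These intervals have disjoint interiors, so for a fixed cell their lengths $\gamma_i$ sum to at most $10.2$. Thus $\sum_i\gamma_i\omega_i\le10.2\,\Omega$, and

$$\Big|\delta\sum_{i<j}\Gamma_i-(s_j-s_1)\Big|\le28\,\Omega+38\varepsilon(j-1).\tag{7}$$

*Step 4: the last term of $X$.* Consider a covered pair with index $j$. If $d\ge y_j$, then (6) applies with $c=5$, and $t\in J_j$. Otherwise $j=1$, and (2) shows that $t$, $s_1$ and $s_1+\delta$ all lie in $[0,6]\cap[0,L]$. In either case (4) applies with $|t-s_j|\le6$. It gives

$$\Big|\delta\,\frac{d-y_j}{V_j}-(t-s_j)\Big|\le6.24\rho+2.4\varepsilon\le38\kappa_*+22\varepsilon.$$

Adding (7), we obtain $|\delta X+s_1-t|\le38K+38\varepsilon N\le38K+f/25\le0.42f$. ∎

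### Existence of a long ladder

The distances seen from an arbitrary leaf can have large gaps. We now find a ruler from which they have none, up to twice the depth.

**Lemma 8.** *Some ladder covers every pair with $t\le2H+3$.*

*Proof.* If $H\le1$, such a pair has $d\le5e^{0.05}+\xi<5.5$, and the empty ladder suffices. Assume $H>1$. Below, "clock-like" means $\eta$-clock-like.

*Choosing the ruler.* Take a clade $C$ of depth $H$. It is not clock-like, because $h_\eta\le1$. Identify each vertex $v$ of $C$ with the clade below it, and write $\mu(v)$ for its depth. Walk down from the root as follows. If both children are clock-like, stop. Otherwise move to a child that is not clock-like, choosing one of larger depth if there are two.

List the visited vertices in reverse order as $v_0,\dots,v_r$. The clade $v_0$ is not clock-like, and its height is at most $t_{\max}+h_\eta\le1$. In particular $r\ge1$. Let $a$ be its farthest leaf and $b$ its nearest leaf. For all leaves $x$ outside $v_0$, the difference $t(a,x)-t(b,x)$ has the same value $\delta\in(\eta,1]$.

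*Choosing the other leaves.* For $1\le i\le r$, let $u_i$ be the child of $v_i$ other than $v_{i-1}$, and let $p_i$ be a nearest leaf of $u_i$. Then

$$t(v_i,p_i)\le1+\mu(v_{i-1}).$$

Indeed, if $u_i$ is clock-like, the left side is at most $t_{\max}+h_\eta\le1$. If it is not, then $\mu(u_i)\le\mu(v_{i-1})$ by the choice of the walk. Writing $\sigma_i=t(b,v_i)+\mu(v_i)$, we conclude that

$$\sigma_i\le t(b,p_i)\le\sigma_{i-1}+2,\qquad\sigma_0\le2,\qquad\sigma_r\ge2H.$$

So the sequence $t(b,p_i)$ starts at a value at most 4, rises by at most 2 per step, and ends at a value at least $2H$.

Put $x_1=p_1$, and write $s_j=t(b,x_j)$. While $s_j<2H-1$, let $x_{j+1}$ be the first later $p_i$ with $t(b,p_i)\ge s_j+1$. This produces $x_1,\dots,x_m$ with

$$s_1\le4,\qquad1\le s_{j+1}-s_j\le3,\qquad2H-1\le s_m\le2H+2,\qquad m\le2H+1\le N.$$

*Checking the conditions.* All the times $s_j$ and $s_j+\delta$ lie in $[0,L]$. Since $H\le\log_2n$,

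$$\Delta(s_j+\delta)-\Delta(s_j)\ge\delta e^{-\kappa_*(2H+3)}>0.97\,\eta\,n^{-3\kappa_*}\ge2\nu.$$

Hence $V_j>\nu$, and (3) and (4) apply with $A_j=V_j/\delta$. Evaluating (3) at $0$ gives $A_1=e^{\pm\rho}$, so $V_1\le1.07$. Also $y_1\le4e^{0.04}+\xi<4.3$. This proves (L1). By (3), $V_{j+1}/V_j=A_{j+1}/A_j=e^{\pm2\rho}$, which proves (L2).

For a pair with $s_j\le t\le s_j+4$, (4) gives

$$V_1(d-y_j)/V_j=A_1(d-y_j)/A_j=(t-s_j)e^{\pm2\rho}\pm0.001.$$

As $e^{\pm2\rho}\in[0.88,1.13]$, this proves (L3). Taking $j=m$, it also shows that pairs with $s_m\le t\le s_m+4$ are covered. Pairs with $t<s_m$ have $d\le y_m+2\varepsilon V_m$, so they are covered too. Finally, $s_m+4\ge2H+3$. ∎

*Proof of Theorem 4.* The ladder found in step 1 reaches at least as far as the ladder of Lemma 8. It therefore covers all pairs within short quartets. By Lemma 7, every split produced in step 2 is a split of $T$. By Lemma 3, step 3 returns the topology of $T$. ∎

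## Calibration under reversible models

### Uncorrected distances with unknown rate variation

Let sites evolve independently under a stationary reversible rate matrix $Q$ with stationary distribution $\pi$, normalized to one expected substitution per unit time. Each site has an independent random rate $r\ge0$ with mean 1 and finite variance. Put

$$\kappa_0=\mathbb E[r^2]\sum_a\pi_a(Q^2)_{aa}.$$

**Corollary 9.** *Suppose that $0<\eta\le g$, $t_{\min}\ge f$, $t_{\max}+h_\eta\le g$ and $f\ge200\kappa_0g^2$. Given $f,g,\eta$, but neither $Q$ nor the law of $r$, the topology is recovered with probability at least $1-\vartheta$ from the pairwise mismatch frequencies in*

$$k=O\!\left(\frac{g^2}{\eta^2f^2}\;n^{0.03}\log^2n\,\log\frac n\vartheta\right)$$

*sites. The implied constant is absolute.*

*Proof.* The mismatch probability is $\Delta(t)=1-\sum_a\pi_a\mathbb E[(e^{rtQ})_{aa}]$. By reversibility, $e^{tQ}$ is diagonally similar to a symmetric matrix. Hence $\sum_a\pi_a(e^{tQ})_{aa}=\sum_ic_ie^{-\lambda_it}$ with $c_i,\lambda_i\ge0$. It follows that $\Delta$ is admissible and that

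$$\Delta'(t)=\sum_ic_i\lambda_i\,\mathbb E[re^{-\lambda_irt}].$$

This function is non-increasing, and it is log-convex by the Cauchy–Schwarz inequality. So $\kappa$ is non-negative and non-increasing, with $\kappa(0)=\kappa_0$. Therefore $K\le2\kappa_0$ and $\kappa_*g\le1/200$.

We may thus apply Theorem 4 with $\xi=\eta fn^{-0.015}/(3000gN)$. By Hoeffding's inequality [13] and a union bound, some mismatch frequency has error greater than $\xi$ with probability at most $n^2e^{-2k\xi^2}$. ∎

### The Jukes–Cantor formula in K2P

The case study of [2] applies the Jukes–Cantor formula to Kimura's two-parameter (K2P) model with transition–transversion ratio $R>\frac12$. There

$$\Delta_{\rm JC}(t)=-\tfrac34\ln\big(\tfrac13e^{-\lambda_1t}+\tfrac23e^{-\lambda_2t}\big),\qquad\lambda_1=\frac2{R+1},\quad\lambda_2=\frac{2R+1}{R+1}.$$

The function $w=\frac43\Delta_{\rm JC}'$ decreases from $\frac43$ towards $\lambda_1$, and satisfies $w'=-(w-\lambda_1)(\lambda_2-w)$. Hence $\kappa=\lambda_1+\lambda_2-w-\lambda_1\lambda_2/w$. This expression is positive, concave in $w$, and at most $(\sqrt{\lambda_2}-\sqrt{\lambda_1})^2$. So $\kappa$ is unimodal in $t$, and

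$$K\le\frac{3\big(\sqrt{2R+1}-\sqrt2\big)^2}{R+1}<6.$$

Exact Jukes–Cantor distances therefore determine the topology whenever $t_{\min}\ge f\ge600g^2$ and $g\ge t_{\max}+h_0$, for every $n$ and every unknown $R$. The constant 600 can be replaced by one that tends to zero as $R\to\frac12$.

## Conclusions

The analysis in [2] charges for the curvature of an SR function over the whole range of inter-leaf distances. We have shown that much of this error can be measured from the distances and removed. What remains is of order $Kg^2$, where $g$ accounts for the longest edge and the tallest clock-like clade. The Appendix shows that no algorithm can improve this order.

Several questions remain. Our upper and lower constants, $100$ and $1/200$, are far apart, and we have not evaluated the algorithm on data. It would be useful to remove the inputs $f$ and $g$. The method also relies on a single function $\Delta$ serving all pairs, so it does not cover processes that change between lineages.

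## Appendix

### Tightness of Theorem 4

Call two trees $T,T'$ on the same leaves *confusable for $\Delta$* if their topologies differ and $\Delta(t_T(i,j))=t_{T'}(i,j)$ for all pairs. No algorithm can distinguish $T$ observed through $\Delta$ from $T'$ observed through the identity, whose curvature index is zero. Confusable quartets for gamma models are due to Steel [8]. We need a quantitative version that also covers large trees.

**Proposition 10.**

*(a) Let $\Delta$ be admissible with $\kappa_0=\kappa(0)>0$. There is $\varepsilon_0>0$ with the following property. Let $u>0$, let $q\ge0$ be an integer, and suppose that $\ell=(q+1)u$ satisfies $\ell^2\le\varepsilon_0u$. Then there are confusable trees, both with*

$$t_{\max}\le5u,\qquad h_0\le5qu,\qquad t_{\min}\ge f:=\kappa_0\ell^2/4.$$

*For $g=5\ell$ they satisfy $g\ge t_{\max}+h_0$ and $f\ge Kg^2/200$.*

*(b) There is an absolute constant $c>0$ with the following property. For infinitely many $n$, there are an admissible $\Delta$, numbers $f,g$, and confusable trees on $n$ leaves, both with $h_0=0$, $t_{\max}\le g$ and $t_{\min}\ge f$, such that*

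$$f\ge cKg^2\qquad\text{and}\qquad f\ge c\,\kappa_*g^2\log n.$$

*Proof.* (a) Note that $\ell\le\varepsilon_0$. Asymptotic notation refers to $\varepsilon_0\to0$, uniformly in $u$ and $q$. On $[0,8\ell]$ we have $\Delta(t)=t-\kappa_0t^2/2+o(\ell^2)$ and $\Delta'=1+O(\ell)$.

Let $(w_1,w_2,w_3,w_4)=(1,4,2,3)$. Start with the quartet $12|34$, with central edge $\tau$ and pendant edges $w_iu$. Replace leaf $i$ by a complete binary tree $C_i$ of height $w_iq$ edges, each of length $u$. Call the result $T$. The times between the four clades are

$$t_{12}=t_{34}=5\ell,\quad t_{14}=4\ell+\tau,\quad t_{23}=6\ell+\tau,\quad t_{13}=3\ell+\tau,\quad t_{24}=7\ell+\tau.$$

Write $D_{ij}=\Delta(t_{ij})$. For $0\le\tau\le\kappa_0\ell^2$,

$$D_{14}+D_{23}-D_{12}-D_{34}=2\tau-\kappa_0\ell^2+o(\ell^2).$$

By the intermediate value theorem, this vanishes for some $\tau=(\frac12+o(1))\kappa_0\ell^2$. Fix this $\tau$. We also have

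$$D_{14}+D_{23}-D_{13}-D_{24}=(3+o(1))\kappa_0\ell^2.$$

The $D_{ij}$ are therefore the path lengths of a quartet $13|24$ with central edge $(\frac32+o(1))\kappa_0\ell^2$ and pendant edges $w_i\ell+O(\ell^2)$.

To build $T'$, replace the end of pendant edge $i$ by a copy of $C_i$, keeping the distance from the central edge to the leaves unchanged. In this copy, place each vertex that is $j$ levels above the leaves at height $\Delta(2ju)/2$. All distances in $T'$ are then the images under $\Delta$ of those in $T$.

The edges inside the copies have length $u(1+O(\ell))$. The edge leading to the copy of $C_i$ has length $w_iu+O(\ell^2)=(w_i+O(\varepsilon_0))u$. This gives the bounds on $t_{\min}$ and $t_{\max}$ for small $\varepsilon_0$.

In either tree, a clade that is not contained in some $C_i$ contains both clades on one side of the central edge. Their leaves lie at different distances from its root, so it is not $0$-clock-like. Hence $h_0\le5qu$. Finally, $T$ has diameter at most $8\ell$, so at most two cells contribute to $\Omega$. By continuity of $\kappa$, we get $K=\kappa_0+o(1)\le2\kappa_0$.

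(b) Take $u=1$, $q\ge1$ and $\ell=q+1$. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. For a small absolute constant $B\le1/20$, put

$$\Delta(t)=t-\frac B{\ell^2}\sum_{i=0}^{8\ell-1}(2i+1)\chi(t-i).$$

Both $|\Delta'-1|$ and $|\Delta''|$ are $O(B/\ell)$, so $\Delta$ is admissible. For integers $0\le j\le8\ell$,

$$\Delta(t)=t-Bj^2/\ell^2\qquad\text{whenever }|t-j|\le\tfrac14.\tag{8}$$

Repeat the construction of (a) with $\tau=B$. By (8),

$$D_{12}+D_{34}=D_{14}+D_{23}=10\ell-50B,\qquad D_{13}+D_{24}=10\ell-56B.$$

So $T'$ has central edge $3B$, and each of its other edges is within $O(B)$ of the corresponding edge of $T$.

Now lengthen one pendant edge of every cherry by $1/10$, choosing the same leaves in both trees. Each distance grows by the same amount in both trees, and by at most $1/5$. By (8) the trees remain confusable, and now $h_0=0$. Take $f=B$ and $g=5$. There are $O(\ell)$ cells, so $\kappa_*=O(B/\ell)$ and $K=O(B)$. Since $\ell=\Theta(\log n)$, both inequalities follow. ∎

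**Note.** Part (a) applies to $\Delta_{\rm JC}$ for every $R>\frac12$. Taking $u=\varepsilon_0/(q+1)^2$ keeps $t_{\min}/t_{\max}$ bounded away from zero, while $\kappa_0t_{\max}^2/t_{\min}\to0$ as $q\to\infty$. So the clock height cannot be omitted from Theorem 4. Part (b) shows that the theorem is also tight on large trees with $h_0=0$, and that $K$ cannot be replaced by $\kappa_*$.

## References

1. Susko E, Inagaki Y, Roger AJ: **On inconsistency of the neighbor-joining, least squares, and minimum evolution estimation when substitution processes are incorrectly modeled.** *Mol Biol Evol* 2004, **21**:1629–1642.
2. Doerr D, Gronau I, Moran S, Yavneh I: **Stochastic errors vs. modeling errors in distance based phylogenetic reconstructions.** *Algorithms Mol Biol* 2012, **7**:22.
3. Atteson K: **The performance of neighbor-joining methods of phylogenetic reconstruction.** *Algorithmica* 1999, **25**:251–278.
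4. Erdős PL, Steel MA, Székely LA, Warnow TJ: **A few logs suffice to build (almost) all trees (I).** *Random Struct Algorithms* 1999, **14**:153–184.
5. Daskalakis C, Mossel E, Roch S: **Phylogenies without branch bounds: contracting the short, pruning the deep.** *SIAM J Discrete Math* 2011, **25**:872–893.
6. Guindon S, Gascuel O: **Efficient biased estimation of evolutionary distances when substitution rates vary across sites.** *Mol Biol Evol* 2002, **19**:534–543.
7. Damti Y, Gronau I, Moran S, Yavneh I: **Comparing evolutionary distances via adaptive distance functions.** *J Theor Biol* 2018, **440**:88–99.
8. Steel M: **A basic limitation on inferring phylogenies by pairwise sequence comparisons.** *J Theor Biol* 2009, **256**:467–472.
9. Wu J, Susko E: **Rate-variation need not defeat phylogenetic inference through pairwise sequence comparisons.** *J Theor Biol* 2010, **263**:587–589.
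10. Kearney PE, Hayward RB, Meijer H: **Evolutionary trees and ordinal assertions.** *Algorithmica* 1999, **25**:196–221.
11. Mossel E, Roch S: **Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies.** *J Math Biol* 2013, **67**:767–797.
12. Krantz DH, Luce RD, Suppes P, Tversky A: *Foundations of Measurement, Volume I.* New York: Academic Press; 1971.
13. Hoeffding W: **Probability inequalities for sums of bounded random variables.** *J Am Stat Assoc* 1963, **58**:13–30.
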